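\documentclass{article}

\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode,algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AboveThresh}{\textsc{AboveThresh}}
\newcommand{\SoftThresh}{\textsc{SoftThresh}}
\newcommand{\SoftSprt}{\textsc{SoftSPRT}}
\newcommand{\PrivSprt}{\textsc{PrivSPRT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Private Sequential Hypothesis Testing at Wald's Rate:\\ The Exact Second-Order Cost of R\'enyi Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential test chooses its sample size from the data, so both its decision and the moment at which it stops can disclose information about a participant. Zhang, Mei and Cummings proposed a version of Wald's Sequential Probability Ratio Test (SPRT) for R\'enyi differential privacy. Its privacy bound grows with the decision thresholds, its error bound does not tend to zero, and it comes with no lower bound on the sample size.

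For any two distributions with finite Kullback--Leibler divergences, we give a test with a fixed worst-case privacy budget, prescribed error rates $\alpha$ and $\beta$, and the same leading term in the expected sample size as the non-private SPRT. We then determine the smallest possible excess over that term, both for R\'enyi privacy of a single order and for zero-concentrated privacy (zCDP). The excess stays bounded as the errors vanish if and only if the log-likelihood ratio is bounded. Otherwise it is given, including its constant, by an explicit formula, and one test attains it under both hypotheses. For two Gaussian means under $\rho$-zCDP, privacy costs exactly $(4/\rho+o(1))\log\log(1/\alpha)$ additional samples.
\end{abstract}

\section{Introduction}

In a sequential test of $H_0:f=f_0$ against $H_1:f=f_1$, observations arrive one at a time, and the analyst stops once the evidence is sufficient. Such a test is judged by its Type I and Type II errors, $\alpha$ and $\beta$, and by its expected sample sizes $\E_0[T]$ and $\E_1[T]$. Wald's SPRT \cite{Wal45} minimizes both expected sample sizes among tests whose errors are no larger than its own \cite{WW48}. If the errors are small and the log-likelihood ratio has finite variance, it uses $\log(1/\alpha)/I_1+O(1)$ samples on average under $H_1$, where $I_1=\KL(f_1\|f_0)$.

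The SPRT does not protect its subjects. When a trial stops and rejects $H_0$, everyone learns that the last patient's outcome favored $H_1$. Differential privacy \cite{DMNS06} limits such inferences, and Zhang, Mei and Cummings \cite{ZMC22} studied sequential tests under its R\'enyi variant (RDP) \cite{Mir17}. They bounded the privacy loss, sample size and error rates of an algorithm called \PrivSprt. Their privacy bound contains the logarithm of a moment of the stopping time, which is computed under the hypotheses and grows with the thresholds. Their error bound contains a term proportional to the noise level, which no choice of thresholds removes. Their sample size bound has the mean of a truncated log-likelihood ratio in place of $I_1$.

This paper asks how many more samples than the SPRT a test must use when its R\'enyi privacy budget is fixed, and answers with matching upper and lower bounds.

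\subsection{Our contribution}

We introduce a test, \SoftSprt, and prove counterparts of the three guarantees of \cite{ZMC22} that are free of these losses. Its privacy bound holds on every data stream and does not involve the thresholds or the stopping time (Theorem \ref{thm.priv}). Its expected sample size has an explicit bound (Theorem \ref{thm.sample}), and its error decays as $e^{-b}$ in the threshold $b$ (Theorem \ref{thm.error}). The test adds no noise to the running statistic. It compares a soft maximum of that statistic with a single noisy threshold.

Our main result, Theorem \ref{thm.main}, identifies the optimal expected sample size. Write $L=\log(1/\alpha)$ and $n_1=L/I_1$. Whenever the log-likelihood ratio is unbounded,
\[
\inf\E_1[T]\;=\;n_1+\frac{1+o(1)}{I_1}\,\max_{k\ge0}\Big\{\int_0^k\Delta(x/n_1)\,dx-G(k)\Big\}.
\]
Here $\Delta(\tau)$ is the range of the log-likelihood ratio after a truncation that moves probability mass $\tau$. The function $G$ describes the privacy constraint: $G(k)=\rho k^2$ for $\rho$-zCDP, and $G(k)=r^k-1$ with $r=\lambda/(\lambda-1)$ for $(\lambda,\eps)$-RDP. Thus, for a single R\'enyi order, the second-order term depends on the order $\lambda$ but not on the budget $\eps$. Table \ref{tbl} shows two consequences of the theorem.

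\begin{table}[h]
\centering
\caption{The optimal value of $\E_1[T]-L/I_1$ as the errors vanish.}\label{tbl}
\begin{tabular}{@{}lll@{}}
\toprule
Hypotheses & $\rho$-zCDP & $(\lambda,\eps)$-RDP\\ \midrule
Log-likelihood ratio of range $\Delta^*<\infty$ & $O(1)$; $\sim\dfrac{(\Delta^*)^2}{4\rho I_1}$ as $\rho\to0$ & $O(1)$; $\Theta(\eps^{-1/2})$ as $\eps\to0$\\[10pt]
$N(0,1)$ against $N(\theta,1)$, $\theta>0$ & $\sim\dfrac4\rho\log L$ & $\sim\dfrac{\sqrt{8\log L}\,\log\log L}{\theta\log r}$\\
\bottomrule
\end{tabular}
\end{table}

In the bounded case we do not identify the additive constant at a fixed budget. We obtain only its behavior for small budgets, as in the table.

\subsection{Related work}

Michel, Basu and Kaufmann \cite{MBK25} gave a private SPRT that can be calibrated to prescribed errors, and analyzed it for Bernoulli data. The sample size bound in their preprint has at least twice Wald's leading constant, and the RDP bound for their Gaussian version still contains a moment of the stopping time. Their lower bound concerns pure differential privacy.

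For pure $\eps$-differential privacy, Jacobsen, Gonzalez, Brown, Fawaz and Ramdas \cite{JGB26} found the optimal first-order rate and approached it within an arbitrarily small constant factor. That rate is below $I_1$ whenever the range of the log-likelihood ratio exceeds $\eps$, and they leave relaxed privacy notions open. We use their normalized truncation, which has roots in \cite{Hub65,CKM19}. Our lower bound builds on their coupling with an intermediate distribution and on the coupling arguments of \cite{CKM19}. The new step is to end the coupling after exactly $k$ disagreements, which keeps the argument sharp to second order when group privacy is nonlinear.

Csillag and Mesquita \cite{CM25} construct R\'enyi private e-values by adding biased Gaussian noise to a statistic of bounded sensitivity $\Delta$; see also \cite{KGX26}. Their bias is the quantity $\Delta^2/(4\rho)$ that appears below, and their sequential procedure pays it once per batch. Long batches recover the non-private growth rate, so the fact that R\'enyi privacy can be free to first order is already visible in their work. With batches of length $m$, however, the excess sample size is of order $m+L/m\ge\sqrt L$. We pay the bias once, and we show that under zCDP this payment is necessary.

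Our stopping rule is an alternative to \AboveThresh\ \cite{DNR09} and its Gaussian version \cite{ZW20}. It uses the weights of the exponential mechanism \cite{MT07}. Durfee \cite{Dur23} earlier related \AboveThresh\ with Gumbel noise to an iterated exponential mechanism. Noise with doubly exponential tails was used for a bounded range of R\'enyi orders by Bun, Dwork, Rothblum and Steinke \cite{BDRS18}. Here we need the exact rate of decay that one order permits.

\section{Preliminaries}

Section \ref{s.seq} fixes the statistical model, and Section \ref{s.dp} fixes the privacy constraints.

\subsection{Sequential hypothesis testing}\label{s.seq}

Under $H_i$, the stream $X=(x_1,x_2,\dots)$ is i.i.d.\ with density $f_i$, and we write $\Pr_i$ and $\E_i$ accordingly. Our only assumption is that
\[
I_1=\KL(f_1\|f_0)\quad\text{and}\quad I_0=\KL(f_0\|f_1)\quad\text{are positive and finite.}
\]
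Let $\ell=\log(f_1/f_0)$, set to $0$ on the null set where this is not finite, and let $\ell_t=\sum_{j\le t}\ell(x_j)$. Let $\Delta^*=\operatorname{ess\,sup}\ell-\operatorname{ess\,inf}\ell\in(0,\infty]$, and let $\tau^*$ be the total variation distance between $f_0$ and $f_1$.

A \emph{sequential test} outputs a time $T$ and a decision $d\in\{0,1\}$. The event $\{T=t,d=i\}$ is determined by $x_1,\dots,x_t$ and by internal randomness independent of the data. Never stopping counts as one further output. The test is \emph{$(\alpha,\beta)$-correct} if $\Pr_0[d=1]\le\alpha$ and $\Pr_1[d=0]\le\beta$. Wald's leading terms are
\[
n_1=\frac{\log(1/\alpha)}{I_1},\qquad n_0=\frac{\log(1/\beta)}{I_0}.
\]

We use Wald's identity and two other classical facts. The first is Ville's inequality: a nonnegative martingale started at $1$ ever reaches $y>0$ with probability at most $1/y$. The second controls the overshoot of a random walk.

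\begin{theorem}[Overshoot \cite{Lor70}]\label{thm.lorden}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with positive mean, let $B\ge0$, and let $N$ be the first index at which the partial sum exceeds $B$. Then $\E[N]\,\E[Y_1]\le B+\E[(Y_1)_+^2]/\E[Y_1]$.
\end{theorem}

\subsection{Differential privacy}\label{s.dp}

Two streams are \emph{neighbors} if they agree outside one position. For $\lambda>1$, the R\'enyi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\E_P[(dP/dQ)^{\lambda-1}]$.

\begin{definition}[RDP \cite{Mir17} and zCDP \cite{BS16}]
A mechanism $\M$ is \emph{$(\lambda,\eps)$-RDP} if $D_\lambda(\M(X)\|\M(X'))\le\eps$ for all neighbors $X,X'$. It is \emph{$\rho$-zCDP} if it is $(\lambda,\rho\lambda)$-RDP for every $\lambda>1$.
\end{definition}

For a test, $\M(X)$ is the whole output $(T,d)$, and the streams in the definition are arbitrary. Both notions are preserved by post-processing, and budgets add under composition. Adding $N(0,1/(2\rho))$ noise to a query of sensitivity $1$ is $\rho$-zCDP \cite{BS16,Mir17}.

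We treat the two constraints in parallel, as cases (Z) and (R). Each has a function $G$, a multiple $\bar G$ of it, and a conjugate $\psi(\Delta)=\sup_{k\ge0}\{k\Delta-G(k)\}$. With $r=\lambda/(\lambda-1)$, these are
\begin{align*}
&\text{(Z) $\rho$-zCDP:} & G(k)&=\rho k^2, & \bar G&=G, & \psi(\Delta)&=\frac{\Delta^2}{4\rho};\\
&\text{(R) $(\lambda,\eps)$-RDP:} & G(k)&=r^k-1, & \bar G&=(\lambda-1)\eps\, G, & \psi(\Delta)&\sim\frac{\Delta\log\Delta}{\log r}\ \text{ as }\Delta\to\infty.
\end{align*}

\begin{lemma}[Group privacy]\label{lem.group}
In either case, if $X$ and $X'$ differ in at most $k$ positions, then $\KL(\M(X)\|\M(X'))\le\bar G(k)$.
\end{lemma}

\begin{proof}
A $\rho$-zCDP mechanism is $\rho k^2$-zCDP for groups of size $k$ \cite[Proposition 5.3]{BS16}. Letting the order decrease to $1$ gives case (Z).

In case (R), let $P_0,\dots,P_k$ be the output laws along a path of neighbors from $X$ to $X'$. As in \cite{Mir17}, H\"older's inequality gives $r\log\E_{P_j}F\le\eps+\log\E_{P_{j+1}}F^r$ for every $F\ge0$. Iterating,
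\[
r^k\log\E_{P_0}F\le\eps(1+r+\dots+r^{k-1})+\log\E_{P_k}F^{r^k}=\bar G(k)+\log\E_{P_k}F^{r^k}.
\]
Take $F=(dP_0/dP_k)^{r^{-k}}$. The last term vanishes, and the left side is at least $\KL(P_0\|P_k)$ by Jensen's inequality.
\end{proof}

\section{Private Sequential Hypothesis Testing}

Section \ref{s.algo} defines the test, Section \ref{s.thm} gives its finite-sample guarantees, and Section \ref{s.opt} states the lower bound and the main theorem. The proofs are in Appendix \ref{app}.

\subsection{\SoftSprt\ algorithm}\label{s.algo}

The test has two sides, and side $i$ looks for evidence in favor of $H_i$. We describe side $1$. Every definition and result for side $0$ is obtained by exchanging $f_0$ with $f_1$ and $\alpha$ with $\beta$.

\paragraph{Truncation.} For $0<\tau<\tau^*$, let $u<0<v$ solve
\begin{equation}\label{eq.uv}
\int(e^uf_0-f_1)_+=\tau=\int(f_1-e^vf_0)_+ .
\end{equation}
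Define the truncated score $g_\tau=\min\{v,\max\{u,\ell\}\}$, and put
\[
\Delta(\tau)=v-u,\qquad \mu(\tau)=\E_1[g_\tau],\qquad \kappa(\tau)=\E_0[e^{g_\tau/2}].
\]
We set $\Delta(\tau)=0$ for $\tau\ge\tau^*$. If $\Delta^*<\infty$ we also allow $\tau=0$, with $[u,v]$ the smallest interval that contains $\ell$ almost surely.

\begin{lemma}[Truncation]\label{lem.trunc}
The solution of \eqref{eq.uv} exists and is unique, and $\Delta(\tau)$ decreases continuously from $\Delta^*$ to $0$. The function $\tilde f_\tau=e^{g_\tau}f_0$ is a density at total variation distance $\tau$ from $f_1$. Writing $K(\tau)=\KL(\tilde f_\tau\|f_0)$, we have
\[
\mu(\tau)=K(\tau)+\tau\Delta(\tau),\qquad I_1-K(\tau)=\int_0^\tau\Delta(x)\,dx .
\]
Moreover, $0<\mu(\tau)\le I_1$ and $\kappa(\tau)<1$. As $\tau\to0$, $\mu(\tau)\to I_1$ and $\kappa(\tau)\to\int\sqrt{f_0f_1}<1$.
\end{lemma}

\paragraph{Stopping rule.} Each side runs Algorithm \ref{alg.soft}. A query has sensitivity $1$ if its values on neighbors differ by at most $1$.

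\begin{algorithm}[H]
\caption{Soft Maximum Above a Noisy Threshold: \SoftThresh$(X,\{q_1,q_2,\dots\},\eta,\nu)$}\label{alg.soft}
\begin{algorithmic}
\State \textbf{Input:} stream $X$, queries $q_j$ of sensitivity $1$, softness parameter $\eta>0$, noise density $\nu$
\State Draw $Z\sim\nu$ and set $W_0=0$
\For{$j=1,2,\dots$}
\State $W_j=W_{j-1}+e^{\eta q_j(X)}$
\If{$W_j\ge e^{\eta Z}$}
\State Halt and output $j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Side $1$ has parameters $\tau,\eta,\nu$ and a threshold $b\ge0$. Dropping the argument $\tau$, it uses
\begin{equation}\label{eq.side}
S_t=\sum_{j\le t}g(x_j),\qquad p=\frac\Delta\eta,\qquad m=\Big\lceil\frac{p+1}{\log_2(1/\kappa)}\Big\rceil,\qquad q_j=\frac{S_{jm}-b}{\Delta}.
\end{equation}
Its $j$th query is evaluated at time $jm$.

\begin{algorithm}[H]
\caption{Soft Sequential Probability Ratio Test: \SoftSprt}\label{alg.sprt}
\begin{algorithmic}
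\State \textbf{Input:} stream $X$, densities $f_0,f_1$, parameters $(\tau,\eta,\nu,b)$ for each side
\State Start one copy of \SoftThresh\ for each side, with the queries \eqref{eq.side} and independent noise
\For{$t=1,2,\dots$}
\State Read $x_t$ and advance each side that has a query at time $t$
\If{side $1$ halts}
\State Stop with $T=t$ and $d=1$
\ElsIf{side $0$ halts}
\State Stop with $T=t$ and $d=0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Noise.} In case (Z) we take $\nu=N(0,\sigma^2)$ and $\eta\le1/2$. In case (R) we take $\eta\le1/(6\lambda)$ and
\begin{equation}\label{eq.noise}
\nu(z)=c\,e^{-V(z)},\qquad
V(z)=\begin{cases} r^{-z}-1-z/\lambda, & z\le0,\\[2pt] \eta z-2\log\big(1+\frac z{4\lambda}\big), & z\ge0,\end{cases}
\end{equation}
where $c$ is the normalizing constant. The left tail, which causes premature decisions, is doubly exponential with base $r$. Most of the mass lies in a wide bump on the right, which makes the privacy loss small.

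\paragraph{Comparison with \AboveThresh.} \AboveThresh\ uses fresh noise on each query to hide which observation caused the crossing. Laplace query noise has tails too heavy for the error rates we seek, and Gaussian query noise is the source of the stopping time term in \cite{ZW20,ZMC22,MBK25}. In \SoftThresh, every index $j$ owns an interval $(W_{j-1},W_j]$ of values of $e^{\eta Z}$, and one observation changes the length of each interval by a factor of at most $e^\eta$. This is why no query noise is needed.

\subsection{Theoretical results on privacy, sample size, and error rates}\label{s.thm}

\paragraph{Privacy.} Changing one observation turns out to be equivalent to moving $Z$ by at most $1$, through a map whose derivative is close to $1$.

\begin{theorem}[Privacy]\label{thm.priv}
With $\nu=N(0,\sigma^2)$ and $\eta\le1/2$, \SoftThresh\ is $\rho$-zCDP for
\[
\rho=\frac1{2\sigma^2}+\frac{2\eta}\sigma+4\eta^2\le\Big(\frac1{\sqrt2\,\sigma}+2\eta\Big)^2 .
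\]
With the noise \eqref{eq.noise} and $\eta\le1/(6\lambda)$, it is $\big(\lambda,\frac{90\lambda^2\eta^2}{\lambda-1}\big)$-RDP. In both cases \SoftSprt\ is private with the sum of the budgets of its two sides.
\end{theorem}

For small $\eta$, the first bound is nearly the cost of answering one query with the Gaussian mechanism.

\paragraph{Sample size.} Side $1$ has halted once a query exceeds $Z$, so the classical overshoot analysis applies.

\begin{theorem}[Sample Size]\label{thm.sample}
With the parameters of side $1$, \SoftSprt\ satisfies
\[
\E_1[T]\le\frac{b+\Delta\,\E[Z_+]}{\mu}+m+\frac{\Var_1(g)}{\mu^2}.
\]
Here $\E[Z_+]\le\sigma$ in case (Z), and $\E[Z_+]\le3/\eta$ in case (R).
\end{theorem}

\paragraph{Error rates.} A soft maximum can exceed the maximum by an amount that grows with the number of terms. Under $H_0$, however, the queries in \eqref{eq.side} are far enough apart that many of them are rarely large.

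\begin{theorem}[Error Rate]\label{thm.error}
Let $\Psi=\sigma^2\Delta^2/2$ in case (Z), and $\Psi=\psi(\Delta)+\log2$ in case (R). With the parameters of side $1$, \SoftSprt\ satisfies
\[
\Pr\nolimits_0[d=1]\le2^{p+1}e^{\Psi-b}.
\]
In particular, the Type I error is at most $\alpha$ when $b=\log(1/\alpha)+\Psi+(p+1)\log2$.
\end{theorem}

The corresponding bounds on $\E_0[T]$ and $\Pr_1[d=0]$ hold with the parameters of side $0$.

\subsection{Optimality}\label{s.opt}

The lower bound rests on the following idea. Replacing $k$ well-chosen observations removes about $k\Delta$ units of log-likelihood ratio, while a private test can react to the replacement by only $\bar G(k)$ in divergence. The test must therefore collect the difference as spare evidence. Let $h$ denote binary entropy in nats.

\begin{theorem}[Lower Bound]\label{thm.lower}
Consider any $(\alpha,\beta)$-correct test that satisfies (Z) or (R), with $\beta\le1/2$ and $\E_1[T]<\infty$. For every $\tau\in(0,\tau^*)$ and integer $k\ge1$, there is a random variable $U$, defined jointly with $T$ under $H_1$ and distributed as the time of the $k$th success in Bernoulli$(\tau)$ trials, such that
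\[
I_1\,\E_1[T]\ge(1-\beta)\log\frac1\alpha-h(\beta)+\E[\min\{T,U\}]\int_0^\tau\Delta(x)\,dx-\bar G(k).
\]
\end{theorem}

The choice $\tau\approx k/n_1$ leads to the function
\[
\Gamma_1(n)=\max_{k\ge0}\Big\{\int_0^k\Delta(x/n)\,dx-G(k)\Big\},
\]
where $k$ ranges over the reals. Define $\Gamma_0$ in the same way from side $0$. Let $N_i=N_i(\alpha,\beta)$ be the infimum of $\E_i[T]$ over all $(\alpha,\beta)$-correct tests that satisfy the given privacy constraint.

\begin{theorem}[Optimal Sample Size]\label{thm.main}
Fix $f_0,f_1$ and a constraint (Z) or (R). Let $\alpha,\beta\to0$ with $\beta\log(1/\alpha)\to0$ and $\alpha\log(1/\beta)\to0$, and let $i\in\{0,1\}$.
\begin{enumerate}
\item[(a)] If $\Delta^*=\infty$, then $\Gamma_i(n)\to\infty$ and $\Gamma_i(n)=o(n)$ as $n\to\infty$, and
\[
N_i=n_i+(1+o(1))\frac{\Gamma_i(n_i)}{I_i}.
\]
\item[(b)] If $\Delta^*<\infty$, then $N_i=n_i+O(1)$. Moreover, both $\liminf(N_i-n_i)$ and $\limsup(N_i-n_i)$ are
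\[
(1+o(1))\frac{(\Delta^*)^2}{4\rho I_i}\ \text{ as $\rho\to0$ in case (Z)},\qquad
\Theta(\eps^{-1/2})\ \text{ as $\eps\to0$ with $\lambda$ fixed in case (R)}.
\]
\end{enumerate}
In each statement, a single test attains the upper bounds for $i=0$ and $i=1$.
\end{theorem}

In case (R) that test is \SoftSprt. In case (Z), splitting the budget equally between the sides would lose a factor of $2$ in $\psi$. We therefore precede \SoftSprt\ with a short private pilot, which guesses the hypothesis and gives most of the budget to the corresponding side.

\section{Worked Examples}

We evaluate Theorem \ref{thm.main} for the two models simulated in \cite{ZMC22}. These are analytic results for vanishing errors. We have run no simulations, and the lower-order terms in our bounds can be large at conventional error levels.

\subsection{Testing on Bernoulli data}

For $\mathrm{Ber}(\theta_0)$ against $\mathrm{Ber}(\theta_1)$, the range $\Delta^*=\big|\log\frac{\theta_1(1-\theta_0)}{\theta_0(1-\theta_1)}\big|$ is finite. Any fixed budget thus costs a bounded number of samples, however small the errors are. For $\theta_0=0.7$ and $\theta_1=0.3$, we have $\Delta^*=2\log(7/3)$ and $I_0=I_1=0.4\log(7/3)$. The limiting cost of $\rho$-zCDP is then asymptotic to $2.5\log(7/3)/\rho\approx2.12/\rho$ samples as $\rho\to0$.

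\subsection{Testing on Gaussian data}

\begin{corollary}\label{cor.gauss}
Let $f_0=N(0,1)$ and $f_1=N(\theta,1)$ with $\theta>0$, and let $L=\log(1/\alpha)$. In the limit of Theorem \ref{thm.main},
\[
N_1=\frac{2L}{\theta^2}+(1+o(1))\cdot
\begin{cases}\dfrac4\rho\log L & \text{in case (Z)},\\[10pt]
\dfrac{\sqrt{8\log L}\,\log\log L}{\theta\log r} & \text{in case (R)}.\end{cases}
\]
\end{corollary}

Under zCDP the second term does not depend on the distance between the hypotheses. The proof is in Appendix \ref{app.gauss}.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of the truncation lemma}

\begin{proof}[Proof of Lemma \ref{lem.trunc}]
Each integral in \eqref{eq.uv} is continuous in its parameter and strictly monotone where it is positive. Both equal $\tau^*$ at $0$, and they decrease to $0$ as $u$ decreases to $\operatorname{ess\,inf}\ell$ and $v$ increases to $\operatorname{ess\,sup}\ell$. This gives the claims about $u$, $v$ and $\Delta$.

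The function $\tilde f_\tau$ is obtained from $f_1$ by removing mass $\tau$ from $\{\ell>v\}$, where $g_\tau=v$, and adding mass $\tau$ on $\{\ell<u\}$, where $g_\tau=u$. So it is a density at distance $\tau$ from $f_1$, and
\[
\mu(\tau)-K(\tau)=\int g_\tau(f_1-\tilde f_\tau)=\tau\Delta(\tau).
\]
In particular $\mu(\tau)>0$. Since $\tau<\tau^*$, we have $\tilde f_\tau\ne f_0$, so $\kappa(\tau)=\int(\tilde f_\tau f_0)^{1/2}<1$.

As $\tau\to0$, $g_\tau\to\ell$ almost surely. The bounds $|g_\tau|\le|\ell|$, $e^{g_\tau/2}\le1+e^{\ell/2}$ and $|g_\tau|e^{g_\tau}\le1+\ell_+e^\ell$ permit dominated convergence. This gives the limits of $\mu$ and $\kappa$, and also $K(\tau)=\E_0[g_\tau e^{g_\tau}]\to I_1$.

For any $\tau,\tau'\in(0,\tau^*)$,
\[
K(\tau')+\tau'\Delta(\tau')=\int g_{\tau'}f_1\le\int g_{\tau'}\tilde f_\tau+\tau\Delta(\tau')\le K(\tau)+\tau\Delta(\tau'),
\]
where the last step is $\KL(\tilde f_\tau\|\tilde f_{\tau'})\ge0$. Combining this with the same inequality for $\tau$ and $\tau'$ exchanged gives
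\[
(\tau'-\tau)\Delta(\tau')\le K(\tau)-K(\tau')\le(\tau'-\tau)\Delta(\tau).
\]
Hence $K'=-\Delta$, and the integral formula follows. Finally, $I_1-\mu(\tau)=\int_0^\tau\Delta-\tau\Delta(\tau)\ge0$.
\end{proof}

\subsection{Proof of privacy}

\begin{proof}[Proof of Theorem \ref{thm.priv}]
Fix neighbors $X,X'$, with partial sums $W_j$ and $W_j'$. Put $s=\lambda-1$.

\emph{Reduction to the noise.} Let $\Phi:[0,\infty)\to[0,\infty)$ be the continuous function that is linear on each $[W_{j-1},W_j]$, satisfies $\Phi(W_j)=W'_j$, and has slope $1$ beyond $\sup_jW_j$ if this is finite. All its slopes lie in $[e^{-\eta},e^\eta]$, and hence so does $\Phi(w)/w$. Define $\phi(z)=\eta^{-1}\log\Phi(e^{\eta z})$. Then $\phi'(z)=w\Phi'(w)/\Phi(w)$ at $w=e^{\eta z}$. So $\phi$ is an increasing bi-Lipschitz bijection of $\mathbb R$ with
\[
|\phi(z)-z|\le1,\qquad|\log\phi'(z)|\le2\eta\quad\text{almost everywhere.}
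\]
We have $W_j\ge e^{\eta z}$ if and only if $W_j'\ge e^{\eta\phi(z)}$. Thus running on $X'$ with noise $Z$ gives the same output as running on $X$ with noise $\phi^{-1}(Z)$, including the case that the algorithm never halts. The density of $\phi^{-1}(Z)$ is $\nu(\phi(z))\phi'(z)$. By data processing,
\begin{equation}\label{eq.dp}
e^{sD_\lambda(\M(X)\|\M(X'))}\le\int\nu\,e^{sR},\qquad R(z)=\log\frac{\nu(z)}{\nu(\phi(z))\phi'(z)}.
\end{equation}
We will use the inequality
\begin{equation}\label{eq.chi}
\chi(w):=e^{sw}+s(e^{-w}-1)\le e^{s^2w^2}+sw^2\le e^{s\lambda w^2}\qquad(|w|\le1).
\end{equation}
It follows from $e^y\le y+e^{y^2}$ for all real $y$, and $e^{-w}\le1-w+w^2$ for $|w|\le1$.

\emph{Case (Z).} Let $\mathsf n$ be the standard normal density, let $a=1/\sigma$, and let $\delta(y)=a\phi(\sigma y)-y$. Then $|\delta|\le a$ and $|\log(1+\delta')|\le2\eta\le1$. Substituting $z=\sigma y$ and completing the square,
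\[
\int\nu\,e^{sR}=\int\mathsf n(y-s\delta)\,e^{s\lambda\delta^2/2}(1+\delta')^{-s}\,dy
\le e^{s\lambda a^2/2}\int\mathsf n(y-s\delta)(1+\delta')^{-s}\,dy .
\]
Put $x=4s\lambda\eta^2$. Inequality \eqref{eq.chi} at $w=-\log(1+\delta')$ gives
\[
(1+\delta')^{-s}\le(1-s\delta')+(e^x-1).
\]
The fundamental theorem of calculus gives $\int\mathsf n(y-s\delta)(1-s\delta')\,dy=1$, whether or not $y-s\delta(y)$ is monotone. Also
\[
\int\mathsf n(y-s\delta)\,dy\le\int\mathsf n\big((|y|-sa)_+\big)\,dy\le1+sa .
\]
Therefore
\[
\int\mathsf n(y-s\delta)(1+\delta')^{-s}\,dy\le1+(1+sa)(e^x-1)=e^x\big(1+sa(1-e^{-x})\big)\le e^{x+2s\lambda a\eta},
\]
because $1-e^{-x}\le\sqrt x\le2\lambda\eta$. By \eqref{eq.dp}, $D_\lambda\le\lambda(a^2/2+2a\eta+4\eta^2)$ for every $\lambda>1$.

\emph{Case (R).} Since $1/c\ge\int_0^\infty(z/4\lambda)^2e^{-\eta z}\,dz$, we have $c\le8\lambda^2\eta^3$. Since $\int\nu(e^{-R}-1)=0$,
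\begin{equation}\label{eq.three}
\int\nu\,e^{sR}=\int_{z>1}\nu\,\chi(R)+\int_{z\le1}\nu\,e^{sR}+s\int_{z\le1}\nu\,(e^{-R}-1).
\end{equation}

For $z>1$,
\[
|R(z)|\le3\eta+\frac2{4\lambda+z-1}\le\min\Big\{\frac1\lambda,\ 3\eta+\frac{2.5}{4\lambda+z}\Big\}.
\]
The first bound and \eqref{eq.chi} give $\chi(R)\le1+2s\lambda R^2$. The second gives
\[
\int_{z>1}\nu R^2\le18\eta^2+\frac{12.5\,c}{16\lambda^2\eta}\le25\eta^2 .
\]
So the first term of \eqref{eq.three} is at most $1+50\lambda^2\eta^2$.

The function $V$ is decreasing on $(-\infty,2]$. For $z\le1$ we thus have $V(\phi(z))\le V(z-1)$. As $2s\eta\le1/3$,
\[
\nu\,e^{sR}\le c\,e^{1/3}\exp\{sV(z-1)-\lambda V(z)\}.
\]
For $z\le0$, the exponential terms in the braces cancel because $sr=\lambda$, and what remains is $1+s/\lambda+z/\lambda\le2+z/\lambda$. For $0\le z\le1$, we have $sV(z-1)\le sV(-1)\le2$ and $-\lambda V(z)\le1/2$. So the second term of \eqref{eq.three} is at most $c\,e^{1/3}(\lambda e^2+e^{5/2})\le27.5\,\lambda c$.

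The third term equals $s\int_1^{\phi(1)}\nu$, which is at most $s\,\nu(2)\le2.25\,\lambda c$. Since $30\lambda c\le240\lambda^3\eta^3\le40\lambda^2\eta^2$, the total in \eqref{eq.three} is at most $1+90\lambda^2\eta^2$. By \eqref{eq.dp}, $D_\lambda\le90\lambda^2\eta^2/s$.

\emph{The two-sided test.} The score $g$ takes all its values in $[u,v]$, so the queries \eqref{eq.side} have sensitivity $1$ on arbitrary streams. The output $(T,d)$ is a function of the outputs of the two copies of \SoftThresh, each run on the whole stream. Composition finishes the proof.
\end{proof}

\subsection{Proof of sample size}

\begin{proof}[Proof of Theorem \ref{thm.sample}]
Condition on the noise $Z$ of side $1$, and put $B=b+\Delta Z_+\ge0$. If $S_{jm}>B$, then $q_j>Z$ and so $W_j\ge e^{\eta Z}$. Hence $T\le mN$, where $N=\min\{j:S_{jm}>B\}$.

Under $H_1$, the block sums $S_{jm}-S_{(j-1)m}$ are i.i.d.\ with mean $m\mu$ and second moment $m^2\mu^2+m\Var_1(g)$. Theorem \ref{thm.lorden} gives
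\[
m\mu\,\E_1[N\mid Z]\le B+m\mu+\Var_1(g)/\mu .
\]
Divide by $\mu$ and average over $Z$.

In case (Z), $\E[Z_+]=\sigma/\sqrt{2\pi}$. In case (R), the law of $Z$ given $Z>0$ is a mixture of Gamma laws with rate $\eta$ and shapes $1$, $2$ and $3$, so $\E[Z_+]\le3/\eta$.
\end{proof}

\subsection{Proof of error rate}

\begin{proof}[Proof of Theorem \ref{thm.error}]
By Lemma \ref{lem.trunc}, $\E_0[e^g]=1$, so $e^{S_t}$ is a martingale under $H_0$. We first show that, for every real $y$ and integer $k\ge1$,
\begin{equation}\label{eq.visits}
\Pr\nolimits_0\big[S_{jm}\ge y\text{ for at least $k$ indices }j\ge1\big]\le e^{-y}\kappa^{(k-1)m}.
\end{equation}
Let $t_0$ be the first positive multiple of $m$ with $S_{t_0}\ge y$. Given the data up to a finite $t_0$, the process $e^{(S_{t_0+i}-S_{t_0})/2}\kappa^{-i}$, $i\ge0$, is a nonnegative martingale started at $1$. On the event in \eqref{eq.visits}, it reaches $e^{(y-S_{t_0})/2}\kappa^{-(k-1)m}$. By Ville's inequality, the conditional probability of the event is at most
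\[
e^{(S_{t_0}-y)/2}\kappa^{(k-1)m}\le e^{S_{t_0}-y}\kappa^{(k-1)m}.
\]
Optional stopping gives $\E_0[e^{S_{t_0}};\,t_0<\infty]\le1$, which proves \eqref{eq.visits}.

Now condition on $Z$ and put $B=b+\Delta Z$. If side $1$ halts at index $j$, then $\sum_{i\le j}e^{(S_{im}-B)/p}\ge1$. For some $k\ge1$, the $k$th largest term of this sum must then be at least $2^{-k}$. That is, $S_{im}\ge B-kp\log2$ for at least $k$ indices $i$. By \eqref{eq.visits} and $\kappa^m\le2^{-(p+1)}$,
\[
\Pr\nolimits_0[d=1\mid Z]\le e^{-B}\sum_{k\ge1}2^{kp}\,2^{-(p+1)(k-1)}=2^{p+1}e^{-b-\Delta Z}.
\]

It remains to check that $\E[e^{-\Delta Z}]\le e^\Psi$. In case (Z) this is an equality. In case (R), using $c\lambda\le8(\lambda\eta)^3\le1$ and $\psi\ge0$,
\[
\E[e^{-\Delta Z}]\le1+c\int_0^\infty e^{\Delta y-G(y)}e^{-y/\lambda}\,dy\le1+c\lambda\,e^{\psi(\Delta)}\le2e^{\psi(\Delta)}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

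\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $(x_j,\tilde x_j)$, $j\ge1$, be i.i.d.\ maximal couplings of $f_1$ and $\tilde f_\tau$. Each pair disagrees with probability $\tau$. Let $U$ be the time of the $k$th disagreement. Define a second stream $X'$ and scores $\xi_j$ by
\[
(x_j',\xi_j)=\begin{cases}(\tilde x_j,\ g_\tau(\tilde x_j)), & j\le U,\\ (x_j,\ \ell(x_j)), & j>U,\end{cases}
\qquad\text{and put}\quad\Lambda_t=\sum_{j\le t}\xi_j .
\]
The streams $X$ and $X'$ differ in exactly $k$ positions.

The event $\{j\le U\}$ is determined by the first $j-1$ pairs. Given those pairs, $x_j'$ has density $e^{g_\tau}f_0$ or $e^\ell f_0$, and $\xi_j$ is the corresponding exponent. Integrating out the pairs from last to first, we obtain for every $F\ge0$
\begin{equation}\label{eq.com}
\E\big[e^{-\Lambda_t}F(x_1',\dots,x_t')\big]=\E_0[F(x_1,\dots,x_t)].
\end{equation}

Run the test on $X$, with internal randomness independent of the pairs. Its output $Y=(T,d)$ then has its $H_1$ law. Write $\M(y\mid X)$ for the probability of output $y$ on stream $X$, and let
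\[
J=\log\frac{\M(Y\mid X)}{\M(Y\mid X')}.
\]
By Lemma \ref{lem.group}, applied given the pairs, $\E[J]\le\bar G(k)$. Also $\E[e^{-J}]\le1$, so $J$ is integrable.

The events $\{j\le T\}$ and $\{j\le U\}$ are jointly independent of the $j$th pair, and $\E_1[T]<\infty$. Hence $\Lambda_T$ is integrable, and by Lemma \ref{lem.trunc}
\begin{equation}\label{eq.wald}
\E[\Lambda_T]=K(\tau)\,\E[\min\{T,U\}]+I_1\,\E[(T-U)_+]=I_1\E_1[T]-\E[\min\{T,U\}]\int_0^\tau\Delta .
\end{equation}

The probability $\M((t,i)\mid X')$ depends only on $x_1',\dots,x_t'$. So \eqref{eq.com} gives
\[
\E\big[e^{-\Lambda_T-J};\,Y=(t,i)\big]\le\E\big[e^{-\Lambda_t}\M((t,i)\mid X')\big]=\Pr\nolimits_0[T=t,d=i].
\]
Summing over $t$, we get $\E[e^{-\Lambda_T-J};\,d=1]\le\alpha$ and $\E[e^{-\Lambda_T-J};\,d=0]\le1$. Let $q=\Pr_1[d=1]\ge1-\beta$. Jensen's inequality on each of the two events gives
\[
\E[\Lambda_T+J]\ge q\log\frac q\alpha+(1-q)\log(1-q)\ge(1-\beta)\log\frac1\alpha-h(\beta).
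\]
Combine this with \eqref{eq.wald} and $\E[J]\le\bar G(k)$.
\end{proof}

\subsection{Proof of optimal sample size}

We write $L=\log(1/\alpha)$ and treat $i=1$; the case $i=0$ is symmetric. Let $\omega$ denote the budget, $\rho$ or $\eps$. The first lemma tunes the test.

\begin{lemma}\label{lem.upper}
There is $\bar\tau>0$, depending only on $f_0$ and $f_1$, with the following property. Let $0<\gamma<1/2$, and choose for each side a truncation level at most $\bar\tau$. For all $\alpha,\beta\in(0,1)$ there is a private $(\alpha,\beta)$-correct test that satisfies
\[
\E_1[T]\le\frac{L+(1-\gamma)^{-4}\,\psi(\Delta(\tau))}{\mu(\tau)}+C\,(1+\Delta(\tau))(1+\omega^{-1/2}),
\]
where $\tau$ is the level of side $1$, together with the symmetric bound on $\E_0[T]$. The constant $C$ depends only on $f_0$, $f_1$, $\gamma$ and, in case (R), $\lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.trunc}, we can choose $\bar\tau$ so that on both sides $\mu$ is bounded away from $0$ and $\kappa$ is bounded away from $1$. Since $|g|\le\min\{\Delta,|\ell|\}$, we have $\Var_1(g)\le\Delta\,\E_1|\ell|$. Choose the thresholds as in Theorem \ref{thm.error}. Then \SoftSprt\ is $(\alpha,\beta)$-correct, and Theorem \ref{thm.sample} gives
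\begin{equation}\label{eq.tuned}
\E_1[T]\le\frac{L+\Psi}\mu+C'(1+\Delta)\big(1+\eta^{-1}+\E[Z_+]\big),
\end{equation}
where $C'$ depends only on $f_0$ and $f_1$.

\emph{Case (R).} On both sides take $\eta=\min\{1/(6\lambda),\sqrt{(\lambda-1)\eps/(180\lambda^2)}\}$. By Theorem \ref{thm.priv}, each side spends at most $\eps/2$, and \eqref{eq.tuned} gives the claim.

\emph{Case (Z).} The pilot reads the first $t_{\rm p}$ observations and counts those with $\ell(x_j)>0$. The means of this count under $H_0$ and $H_1$ differ by $t_{\rm p}\tau^*$. The pilot adds $N(0,1/(2\rho))$ noise and guesses the hypothesis whose mean is closer. By Chebyshev's inequality, it errs with probability at most
\[
\frac{t_{\rm p}/4+1/(2\rho)}{(t_{\rm p}\tau^*/2)^2}.
\]
This is at most $\gamma^2$ for some $t_{\rm p}\le C(1+\rho^{-1/2})$.

Run \SoftSprt\ on the remaining observations, with budget $\rho'=(1-\gamma)\rho$ for the guessed side and $\rho'=\gamma\rho$ for the other. A side with budget $\rho'$ uses
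\[
\sigma=\frac1{(1-\gamma)\sqrt{2\rho'}},\qquad\eta=\frac\gamma2\min\{1,\sqrt{\rho'}\}.
\]
It is $\rho'$-zCDP by Theorem \ref{thm.priv}, and it has $\Psi=\Delta^2/(4(1-\gamma)^2\rho')$.

The combined test is $\rho$-zCDP. If the changed observation is in the pilot, the output is a post-processing of the noisy count. Otherwise the guess has the same law on both streams, and given the guess the output is $\rho$-zCDP.

Under either hypothesis the remaining observations are independent of the guess. So correctness and \eqref{eq.tuned} hold conditionally on it, with $t_{\rm p}$ added to the sample size. For side $1$,
\[
\E_1[1/\rho']\le\frac1{(1-\gamma)\rho}+\frac{\gamma^2}{\gamma\rho}\le\frac1{(1-\gamma)^2\rho},
\]
so $\E_1[\Psi]\le(1-\gamma)^{-4}\psi(\Delta)$. Both $\sigma$ and $\eta^{-1}$ are at most $C(1+\rho^{-1/2})$, and the claim follows.
\end{proof}

The second lemma is a standard fact that does not involve privacy.

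\begin{lemma}\label{lem.early}
For each $\delta\in(0,1)$, $\Pr_1[T\le(1-\delta)n_1]\to0$ as $\alpha,\beta\to0$, uniformly over $(\alpha,\beta)$-correct tests.
\end{lemma}

\begin{proof}
Put $t=(1-\delta)n_1$ and $y=(1-\delta/2)L$. A change of measure gives $\Pr_1[d=1,\ \ell_T\le y]\le e^y\alpha$. Hence
\[
\Pr\nolimits_1[T\le t]\le\beta+e^{-\delta L/2}+\Pr\nolimits_1\big[\max_{j\le t}\ell_j>y\big].
\]
The last term tends to $0$, because $\max_{j\le t}\ell_j/t\to I_1$ by the strong law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
\emph{The maximizer.} Since $\Delta(0+)=\infty$, the maximum in $\Gamma_1(n)$ is attained at the unique $k_n\in(0,n\tau^*)$ with $\Delta(k_n/n)=G'(k_n)$. Put $\tau_n=k_n/n$ and $\Delta_n=\Delta(\tau_n)$. For fixed $k$ we have $\Delta(k/n)\to\infty$, so $k_n\to\infty$. Hence $\Delta_n=G'(k_n)\to\infty$, and therefore $\tau_n\to0$.

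The relation $G'(k_n)=\Delta_n$ also gives $\psi(\Delta_n)=k_n\Delta_n-G(k_n)$. By Lemma \ref{lem.trunc},
\begin{equation}\label{eq.dual}
\Gamma_1(n)=n\int_0^{\tau_n}\Delta-G(k_n)=n\big(I_1-\mu(\tau_n)\big)+\psi(\Delta_n).
\end{equation}
The first expression is $o(n)$, and the second is at least $\psi(\Delta_n)\to\infty$. We have $G(k_n)=\psi(\Delta_n)$ in case (Z), and $G(k_n)\le\Delta_n/\log r$ in case (R). As $\psi$ is superlinear,
\begin{equation}\label{eq.small}
\Delta_n=o(\psi(\Delta_n)),\qquad G(k_n)=O(\psi(\Delta_n)),\qquad\psi(\Delta_n)\le\Gamma_1(n).
\end{equation}

\emph{Upper bound.} Let $n=n_1$. Apply Lemma \ref{lem.upper} with level $\tau_n$ on side $1$ and the analogous level on side $0$. Since $L=nI_1$,
\[
\E_1[T]-n\le\frac{n(I_1-\mu(\tau_n))+(1-\gamma)^{-4}\psi(\Delta_n)}{\mu(\tau_n)}+O(\Delta_n)
\le\big((1-\gamma)^{-4}+o(1)\big)\frac{\Gamma_1(n)}{I_1},
\]
by \eqref{eq.dual}, \eqref{eq.small} and $\mu(\tau_n)\to I_1$. The same test satisfies the symmetric bound under $H_0$. Now let $\gamma\to0$ sufficiently slowly.

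\emph{Lower bound.} Let $k_0=0$ in case (Z). In case (R), let $k_0\ge0$ be a fixed integer with $r^{k_0}\ge(\lambda-1)\eps$. For large $n$, the integer $k=\lfloor k_n\rfloor-k_0$ is positive and satisfies $\bar G(k)\le G(k_n)$.

Apply Theorem \ref{thm.lower} with this $k$ and $\tau=\tau_n$ to any private correct test with $\E_1[T]<\infty$. The variable $U$ has mean $k/\tau_n\sim n$ and variance at most $k/\tau_n^2=o(n^2)$, so $U/n\to1$ in probability. With Lemma \ref{lem.early}, this gives $\E[\min\{T,U\}]\ge(1-o(1))n$, uniformly over tests. Using $\beta L\to0$, \eqref{eq.dual} and \eqref{eq.small},
\[
I_1\E_1[T]\ge L-o(1)+(1-o(1))\big(\Gamma_1(n)+G(k_n)\big)-G(k_n)=L+(1-o(1))\Gamma_1(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(b)]
\emph{Upper bounds.} Lemma \ref{lem.upper} with $\tau=0$ gives, for all $\alpha$ and $\beta$,
\[
N_1-n_1\le(1-\gamma)^{-4}\,\frac{\psi(\Delta^*)}{I_1}+C(1+\Delta^*)(1+\omega^{-1/2}).
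\]
The right side does not depend on the errors. In case (R) it is $O(\eps^{-1/2})$, because $\psi$ does not depend on $\eps$. In case (Z), multiply by $\rho$, let $\rho\to0$, and then let $\gamma\to0$.

\emph{Lower bound at a fixed budget, and case (Z).} Fix $k$ and $\tau$ in Theorem \ref{thm.lower}. By Lemma \ref{lem.early}, $T\to\infty$ in probability uniformly over tests, so $\E[\min\{T,U\}]\to\E[U]=k/\tau$. Letting $\tau\to0$ afterwards, we obtain
\[
I_1\liminf(N_1-n_1)\ge k\Delta^*-\bar G(k)\qquad\text{for every integer }k\ge1 .
\]
Thus $N_1\ge n_1-O(1)$ in both cases. In case (Z), the choice $k=\lceil\Delta^*/(2\rho)\rceil$ makes the right side at least $(\Delta^*)^2/(4\rho)-\rho$.

\emph{Lower bound in case (R).} Let $k=\lfloor\eps^{-1/2}/8\rfloor$, and consider a private correct test with $\E_1[T]<\infty$. By Pinsker's inequality, its output laws on neighbors are within $\sqrt{\eps/2}$ in total variation. So its output laws on streams that differ in at most $k$ positions are within $1/8$.

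Let $\Pr'$ denote the law under which $x_1,\dots,x_k$ are drawn from $f_0$ and the later observations from $f_1$. Consider the event
\[
A=\{d=1,\ T>k,\ \ell_T-\ell_k\le L-3\}.
\]
A change of measure gives $\Pr'[A]=\E_0[e^{\ell_T-\ell_k};\,A]\le e^{L-3}\alpha\le1/8$. The event $A$ is determined by the output and by $x_{k+1},x_{k+2},\dots$. Conditioning on those observations gives $\Pr_1[A]\le\Pr'[A]+1/8\le1/4$.

For small $\eps$, the law of large numbers gives $\Pr_1[\ell_k\le kI_1/2+3]\le1/8$. For small $\alpha$ and $\beta$, Lemma \ref{lem.early} gives $\Pr_1[T\le k\text{ or }d=0]\le1/8$. Hence $\ell_T\ge L+kI_1/2$ with probability at least $1/2$ under $H_1$. In the other direction,
\[
\E_1[(L-\ell_T)_+]\le\E_1[e^{L-\ell_T};\,d=1]+\beta L+\E_1[e^{-\ell_T}]\le2+\beta L .
\]
By Wald's identity, $I_1\E_1[T]=\E_1[\ell_T]\ge L+kI_1/4-2-\beta L$. Therefore $\liminf(N_1-n_1)\ge k/4-2/I_1=\Omega(\eps^{-1/2})$.
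\end{proof}

\subsection{Proof for Gaussian data}\label{app.gauss}

\begin{proof}[Proof of Corollary \ref{cor.gauss}]
Here $I_1=\theta^2/2$, and $\ell$ is normal with variance $\theta^2$ under both hypotheses. Equation \eqref{eq.uv} reads $\tau=\E_1[(1-e^{v-\ell})_+]=e^u\,\E_0[(1-e^{\ell-u})_+]$. Hence
\[
\tfrac12\Pr\nolimits_1[\ell>v+1]\le\tau\le\Pr\nolimits_1[\ell>v],\qquad
\tfrac12e^u\Pr\nolimits_0[\ell<u-1]\le\tau\le e^u\Pr\nolimits_0[\ell<u].
\]
Gaussian tail estimates show that $v$ and $-u$ are both asymptotic to $\theta\sqrt{2\log(1/\tau)}$ as $\tau\to0$. So $\Delta(\tau)\sim\theta\sqrt{8\log(1/\tau)}$, and consequently $\int_0^\tau\Delta\sim\tau\Delta(\tau)$.

Once $k_n\ge1$, we have $G'(k_n)\le\Delta(1/n)$, which forces $k_n=O(\sqrt{\log n})$. Thus $\log(1/\tau_n)\sim\log n$ and $\Delta_n\sim\theta\sqrt{8\log n}$. By \eqref{eq.small}, $k_n\Delta_n=\psi(\Delta_n)+G(k_n)=O(\psi(\Delta_n))$. Then \eqref{eq.dual} gives
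\[
\Gamma_1(n)=(1+o(1))k_n\Delta_n-G(k_n)\sim\psi(\Delta_n).
\]
This is asymptotic to $2\theta^2(\log n)/\rho$ in case (Z), and to $\theta\sqrt{8\log n}\,(\log\log n)/(2\log r)$ in case (R). Divide by $I_1$, use $\log n_1\sim\log L$, and apply Theorem \ref{thm.main}(a).
\end{proof}

\end{document}
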